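# Sharp Bounds on the Number of Users for Continual Mean Estimation Under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a fixed set of users can support a private running estimate of a mean. Under user-level $(\varepsilon,\delta)$-differential privacy, $O(\varepsilon^{-1}\ln\frac1\delta)$ users with enough samples allow a single release of arbitrary accuracy. We show that this fails under continual release: with $b$ users, an online estimator converges to the mean with probability at most $b\delta$, and this bound is attained. For $k$ samples per user, we determine the number of users needed to maintain the parametric rate up to logarithmic factors. When $\delta\ln\ln k\to0$, it is
$$\frac{1+o(1)}{\varepsilon}\Big(\sqrt{\ln\ln k}+\sqrt{\ln(1/\delta)}\Big)^2 .$$
We obtain the corresponding formula for every slower rate as well.

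## 1 Introduction

Many statistics come from a panel, a fixed group of patients, households or devices that report repeatedly. Without privacy, each round of reports improves the estimate of the mean, and the study can run indefinitely. Under user-level differential privacy, all releases together must hide the whole record of each participant. It is then unclear whether the same panel can be used forever.

For a single release, the answer is known. Pure differential privacy imposes an error floor that further samples do not remove (Levy et al., 2021). Approximate differential privacy does not: $O(\varepsilon^{-1}\ln\frac1\delta)$ users suffice for any accuracy, provided each holds enough samples (Narayanan et al., 2022; see also Ghazi et al., 2021).

Continual mean estimation under user-level privacy was introduced by George et al. (2024). Kalinin et al. (2026) extend it to approximate privacy, matrix factorization mechanisms and sub-Gaussian vectors. The withhold–release estimators of both works assume a *diversity condition*, which asks for sufficiently many users. For round-robin arrivals with $k$ samples per user in $\mathbb R^d$, the condition of Kalinin et al. requires $\Omega(\sqrt d\,\ln k/\varepsilon)$ users. Neither work asks whether the number of users has to grow with $k$ at all. Andersson et al. (2026) treat user-level counting on unbounded streams, but bound the number of contributions per user, so the population keeps changing.

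Two works are closest to ours in technique. Asi and Liu (2024) answer $L$ adaptive mean queries on concentrated data with $O(\varepsilon^{-1}\ln\frac L\delta)$ users. With one query per doubling of the sample size, this already gives the order of our upper bound, with a smaller error factor than ours. It does not give the leading constant. Cohen et al. (2024) prove that monitoring a counter for $N$ steps requires a margin of $\Omega(\ln N)$, by inserting events into nested time windows. We reduce a problem of this type to mean estimation and use a quantitative form of their argument when $\delta$ is relatively large. Our general formula needs a different argument, which moves events from one time to another.

**Contributions**: Our main contribution is **the asymptotically exact number of users needed for continual mean estimation**, as a joint function of the horizon, the target rate and $\delta$. The upper bound comes from a new efficient mechanism that follows a sequence on which many users agree, without requiring them to form a majority. The lower bound holds for all online mechanisms. We also determine the exact probability with which a finite panel can yield a consistent estimator on an unbounded stream.

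## 2 Background

There are $b$ users. In round $m=1,\dots,k$, each user $u$ contributes $\mathbf x_{u,m}\in\mathbb R^d$, and the mechanism releases $\widehat{\boldsymbol\mu}_m$. Mechanisms are *online*: the joint law of the first $m$ outputs depends only on the first $m$ rounds.

Two streams are neighboring if they differ only in the data of one user. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(\mathbf X)\in O]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathbf X')\in O]+\delta$$
for all neighboring $\mathbf X,\mathbf X'$ and all measurable sets $O$ of output sequences. Our constants refer to this replacement notion, which is that of George et al. (2024). It implies privacy under replacement by zero, which in turn implies $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP in our sense.

Privacy is required for all streams. Accuracy is required under the following model.

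**Assumption 1.** The $\mathbf x_{u,m}$ are i.i.d. with mean $\boldsymbol\mu\in\mathbb R^d$, and each coordinate $Z$ of $\mathbf x_{u,m}-\boldsymbol\mu$ satisfies $\mathbb E e^{sZ}\le e^{s^2/2}$ for all real $s$.

A *rate* is a nondecreasing integer-valued function $g$ with $1\le g(m)\le m$. It plays the role of an effective sample size, and $g(m)=m$ is the parametric rate. We fix a failure probability $\beta\in(0,1)$.

**Definition 1 (Accuracy).** A mechanism is $(g,\Gamma)$-accurate if, for every distribution satisfying Assumption 1, with probability at least $1-\beta$,
$$\|\widehat{\boldsymbol\mu}_m-\boldsymbol\mu\|_2\le\frac{\Gamma}{\sqrt{g(m)}}\qquad\text{for all }m\le k .$$
We write $b^*$ for the least $b$ that admits an $(\varepsilon,\delta)$-DP, $(g,\Gamma)$-accurate mechanism.

The horizon and the rate enter through one quantity, which counts how often the estimate must be refreshed.

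**Definition 2 (Depth).** Start at $k$ and apply $m\mapsto\lfloor g(m)/2\rfloor$ until $0$ is reached. Write the visited values as $0=m_0<m_1<\dots<m_L=k$. We call $L$ the depth.

For $g(m)=m$ we have $L=\lfloor\log_2k\rfloor+1$, the number of mechanisms in the withhold–release scheme of Kalinin et al. (2026).

## 3 The Number of Users for Continual Mean Estimation

Throughout, let
$$V:=\Big(\sqrt{\ln L}+\sqrt{\ln(1/\delta)}\Big)^2 .$$
In asymptotic statements, $\varepsilon\in(0,1]$ and $\beta$ are fixed. The parameters $k,g,d$, $\delta>0$ and $\Gamma\ge3$ vary along any sequence with
$$\delta\ln(2L)\to0\qquad\text{and}\qquad\ln\ln\Gamma=o(V).\tag{1}$$
The first condition excludes the regime in which one can simply publish a random user's data. It implies $V\to\infty$ and $\delta V\to0$. The second allows any $\Gamma$ that is polynomial in $L$ and $1/\delta$, and much larger values too.

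**Theorem 1 (Number of Users).** *Under (1), if $\Gamma\ge4\beta^{-1}d^{3/2}L\sqrt{\ln(4V/\varepsilon)}$, then*
$$b^*=\frac{1+o(1)}{\varepsilon}\Big(\sqrt{\ln L}+\sqrt{\ln(1/\delta)}\Big)^2 .$$

The costs of a long horizon and of a small $\delta$ do not simply add. At $\delta=1/L$ each alone would be $\varepsilon^{-1}\ln L$, yet the answer is $4\varepsilon^{-1}\ln L$. Table 1 shows how the answer depends on the rate.

**Table 1:** Number of users for selected rates, with $\delta=(\ln L)^{-2}$ and $k\to\infty$.

| Rate $g(m)$ | Depth $L$ | $\varepsilon b^*$, up to a factor $1+o(1)$ |
|---|---|---|
| $m$ | $\lfloor\log_2k\rfloor+1$ | $\ln\ln k$ |
| $\lceil m^a\rceil$, $0<a<1$ | $\Theta(\ln\ln k)$ | $\ln\ln\ln k$ |
| $\lceil\log_2(m+1)\rceil$ | $\Theta(\log^*k)$ | $\ln\log^*k$ |

Equivalently, a panel has a doubly exponential lifetime. Take $d=1$, $\delta=b^{-2}$, the error target $(\ln k)^2/\sqrt m$, and any fixed $\kappa\in(0,1)$. For large $b$, the target can be met for $k=\lceil\exp(e^{(1-\kappa)\varepsilon b})\rceil$ rounds and cannot be met for $k=\lceil\exp(e^{(1+\kappa)\varepsilon b})\rceil$ rounds.

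Theorem 1 combines the two bounds below. All proofs are in Appendix C.

### 3.1 Upper Bound

At each of the $L$ refresh times, we round every user's empirical mean to a randomly shifted grid. With high probability all users land in the same cell every time. This rounding is standard in replicable estimation (Impagliazzo et al., 2022), and deriving user-level privacy from agreement among users is due to Ghazi et al. (2021).

It remains to release the common string of cells privately, one symbol at a time. On worst-case inputs the users can split into several large groups, and to reach the optimal constant we keep following a group even when it is a small minority.

**Definition 3 (Consensus Mechanism).** The parameters are $K>0$, $\theta\ge K+1$ and $\varepsilon_1,\varepsilon_2>0$. At step $j$, user $u$ supplies a symbol $\sigma_{u,j}$ from a countable alphabet. Draw independent exponential variables $X$ with rate $\varepsilon_1$ and $Y_1,\dots,Y_L$ with rate $\varepsilon_2$. Set $T=\max\{K,\theta-X\}$ and $U=\{1,\dots,b\}$. For $j=1,\dots,L$:

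1. Let $n_j(c)=|\{u\in U:\sigma_{u,j}=c\}|$, $\;w_j(c)=(n_j(c)-T-Y_j)_+$ and $W_j=\sum_cw_j(c)$.
2. If $W_j<K$, halt.
3. Otherwise release a symbol $c_j$, equal to $c$ with probability $w_j(c)/W_j$. Delete from $U$ all users with $\sigma_{u,j}\ne c_j$.

The noisy cutoff $T+Y_j$ comes from the sparse vector technique (Dwork et al., 2009), with an uneven budget split (Lyu et al., 2017) and exponential noise (as in Durfee, 2023). The new element is to use the excess above the cutoff both for halting and for selection. All $L$ selections together then cost only a lower-order share of the budget.

**Lemma 1.** *The Consensus Mechanism is $\big(\varepsilon_1+\varepsilon_2+2b/K^2,\ e^{-\varepsilon_1(\theta-K-1)}\big)$-DP. If $b\ge\theta+K$ and all users hold the same string, it releases the whole string with probability at least $1-Le^{-\varepsilon_2(b-\theta-K)}$.*

The resulting estimator is Algorithm 1 in Appendix A. Its guarantee is non-asymptotic, and the number of users it needs does not depend on $d$.

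**Theorem 2 (Upper Bound).** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and*
$$\varepsilon b-4(\varepsilon b)^{2/3}\ge\Big(\sqrt{\ln(2L/\beta)}+\sqrt{\ln(1/\delta)}\Big)^2 .\tag{2}$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP and $(g,\Gamma_0)$-accurate with $\Gamma_0=4\beta^{-1}d^{3/2}L\sqrt{\ln(2b)}$.*

### 3.2 Lower Bound

**Theorem 3 (Lower Bound).** *Under (1), $b^*\ge(1-o(1))V/\varepsilon$. If $\Gamma/\sqrt{g(k)}\le\delta$, this holds even when accuracy is required only for Bernoulli data.*

The proof *retires* users by setting all their samples after a chosen round to zero. Once everyone has retired, no mechanism can keep improving its estimate. We show that a small panel can be retired so that the estimate nevertheless keeps improving with noticeable probability.

The term $2\sqrt{\ln L\,\ln(1/\delta)}$ in $V$ comes from a dichotomy. Retire a small group at the start of a time window. If the mechanism still stays accurate with fair probability, we have removed the group cheaply. Otherwise it fails early, so its first failure rarely falls in a suitable late part of the window. We then postpone the group's retirement to that part. The early failures disappear because the mechanism is online, and privacy keeps the late failures rare.

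**Remark on time-averaged error.** Kalinin et al. (2026) release an estimate $\tilde{\boldsymbol\mu}_t$ after each of the $n=kb$ observations, and prove high-probability bounds of the form $\frac1n\sum_{t\le n}\|\tilde{\boldsymbol\mu}_t-\boldsymbol\mu\|_2^2\le\Gamma^2/n$. On that event, convexity shows that the average of the first $mb$ releases has squared error at most $\Gamma^2/(mb)$, for every $m$. Theorem 3 with $g(m)=m$ therefore applies to this criterion too. Any diversity condition that guarantees such a bound must ask for at least $(1-o(1))V/\varepsilon$ users.

## 4 Unbounded Streams

Table 1 suggests that a sufficiently slow rate might be sustainable forever. The next theorem rules this out, even if accuracy is required only for each round separately.

**Theorem 4 (No Consistent Estimator).** *Let $\varepsilon,\delta\ge0$. Consider any online $(\varepsilon,\delta)$-DP mechanism for $b$ users on an unbounded stream of $\mathrm{Bernoulli}(\mu)$ data. For Lebesgue-almost every $\mu\in[0,1]$,*
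$$\mathbb P_\mu[\widehat\mu_m\to\mu]\ \le\ \lim_{r\downarrow0}\,\liminf_{m\to\infty}\,\mathbb P_\mu\big[|\widehat\mu_m-\mu|\le r\big]\ \le\ b\delta .$$
*Conversely, some $(0,\delta)$-DP mechanism converges to $\mu$ with probability at least $\min\{1,b\delta\}$ for every $\mu$.*

The bound does not depend on $\varepsilon$. The mechanism that attains it publishes, with probability $\min\{1,b\delta\}$, the exact running mean of a random user. Consistency with a finite panel is thus possible exactly when $\delta\ge1/b$, the regime in which the definition permits exposing a participant.

## 5 Conclusion and Future Directions

We determined the number of users needed to maintain a private estimate of a mean, including the leading constant. For the parametric rate it grows like $\ln\ln k$, which is exponentially less in $k$ than the diversity condition of Kalinin et al. (2026) requires. The growth cannot be removed, although a single final release needs none.

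Our result is asymptotic. The lower-order term in (2) is substantial at practical sizes, and we have not optimized the factor $d^{3/2}L$ in the error. Two questions remain open. The first is the exact constant when $\delta\ln L=\Theta(1)$. The second is the number of users when each round only has to be accurate with constant probability on its own. Theorem 4 shows that such a guarantee cannot last forever, but the lifetime may be much longer.

## A The Full Algorithm

**Algorithm 1** (Continual Mean Estimation with Few Users)

1. Set $\lambda=\ln(2L/\beta)$, $\Lambda=\ln(1/\delta)$, $\eta=(2/(\varepsilon b))^{1/3}$, and
$$K=\eta b,\qquad(\varepsilon_1,\varepsilon_2)=\frac{(1-\eta)\varepsilon}{\sqrt\lambda+\sqrt\Lambda}\big(\sqrt\Lambda,\sqrt\lambda\big),\qquad\theta=K+1+\frac{\Lambda}{\varepsilon_1}.$$
Initialize the Consensus Mechanism with these parameters.
2. For $j=1,\dots,L$, on receiving round $m_{j-1}+1$:
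   - Partition $\mathbb R^d$ into a grid of half-open cubes of side
   $$\rho_j=\frac{4dL}{\beta}\sqrt{\frac{2\ln(2b)}{m_{j-1}+1}},$$
   shifted by an independent uniform vector in $[0,\rho_j)^d$.
   - Let $\sigma_{u,j}\in\mathbb Z^d$ index the cube containing the average of user $u$'s samples so far.
   - Run step $j$ of the Consensus Mechanism. Release the center of cube $c_j$ in rounds $m_{j-1}+1,\dots,m_j$. If the mechanism has halted, release $\mathbf 0$.

## B Key Relationships

We use two standard facts and one elementary estimate.

**Proposition 1 (Group privacy).** If two inputs of an $(\varepsilon,\delta)$-DP mechanism differ in at most $x$ users, the probabilities $P,P'$ of any output event satisfy $P\le e^{\varepsilon x}P'+\delta_x$, where $\delta_x:=\delta\sum_{i=0}^{x-1}e^{\varepsilon i}\le xe^{\varepsilon x}\delta$.

**Proposition 2 (Maximal inequality).** If $\mathbb Ee^{sZ_u}\le e^{s^2\sigma^2/2}$ for all $s$ and all $u\le b$, then $\mathbb E\max_u|Z_u|\le\sigma\sqrt{2\ln(2b)}$.

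**Proposition 3 (Guessing a mean).** Let $\mu$ be uniform on a set $A\subseteq[0,1]$ of measure $|A|>0$. Let $Z$ be computed from $t$ independent $\mathrm{Bernoulli}(\mu)$ samples and independent randomness. Then $\mathbb P[|Z-\mu|\le r]\le5r\sqrt{t+1}/|A|$.

*Proof.* The case $t=0$ is immediate. Otherwise, fix the randomness. Each sample sequence succeeds on a set of $\mu$ of measure at most $2r$. Bounding its likelihood by the maximum over $\mu$ gives
$$\mathbb P[|Z-\mu|\le r]\le\frac{2r}{|A|}\sum_{s=0}^t\binom ts\Big(\frac st\Big)^s\Big(1-\frac st\Big)^{t-s}.$$
By Stirling's bounds, the terms with $0<s<t$ are at most $\sqrt{t/(2\pi s(t-s))}$. By convexity, $\sum_{0<s<t}(s(t-s))^{-1/2}\le\int_0^t(s(t-s))^{-1/2}\,ds=\pi$. The displayed sum is therefore at most $2+\sqrt{\pi t/2}\le\frac52\sqrt{t+1}$. ∎

## C Proofs

### C.1 Upper Bound

**Proof of Lemma 1.** If all users agree, then $W_j\ge b-\theta-Y_j$. The second claim follows by a union bound over the events $Y_j>b-\theta-K$.

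For privacy, let the inputs $D,D'$ differ in user $v$. Fix an outcome $o=(c_1,\dots,c_J)$ with $0\le J\le L$, followed by a halt if $J<L$. If $J=L$, omit every reference to step $J+1$ below. The outcome and the input determine the counts at steps $1,\dots,J+1$. Given the noise, the probability of $o$ on $D$ is
$$F(X,Y)=\mathbf 1\{W_{J+1}<K\}\prod_{j\le J}\mathbf 1\{W_j\ge K\}\frac{w_j(c_j)}{W_j}.$$
Let $F'$ be the same function for $D'$, and let $\mathbf e_{J+1}$ be the $(J+1)$-th unit vector. We find $\xi\in\{0,1\}$, depending only on $o,D,D'$, such that
$$F'(X+\xi,\,Y+\mathbf e_{J+1})\ge e^{-2b/K^2}F(X,Y)\qquad\text{whenever }X\le\theta-K-1.\tag{3}$$
We may assume $F(X,Y)>0$. Primes denote quantities on $D'$ with the shifted noise, so $T'=T-\xi\ge K$. We first show that
$$w_j'(c_j)\ge w_j(c_j)\quad\text{and}\quad W_j'\ge W_j\quad(j\le J),\qquad W_{J+1}'\le W_{J+1}.\tag{4}$$
Let $i,i'\le J$ be the lengths of the longest common prefix of $o$ with the string of $v$ in $D$ and in $D'$. On $D$, user $v$ is counted at step $j$ exactly when $j\le i+1$. The same holds on $D'$ with $i'$.

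*Case 1: $i<i'$ or $i'=J$.* Take $\xi=0$.

- For $j\le i$, the counts on $D$ and $D'$ coincide.
- If $j=i+1\le J$, then $i'\ge j$, so $v$ moves from another symbol to $c_j$. Since $w_j(c_j)>0$, this weight grows by exactly one. The other symbol's weight drops by at most one.
- For $i+1<j\le J$, user $v$ is not counted on $D$, so no weight drops.
- At step $J+1$, the cutoff grows by one and each count by at most one, so no weight grows.

*Case 2: $i'\le i$ and $i'<J$.* Take $\xi=1$.

- For $j\le J$, the cutoff drops by one and each count by at most one, so no weight drops.
- At step $J+1$, the cutoff is unchanged and $v$ is not counted on $D'$, so no weight grows.

This proves (4), so all indicators in $F'$ equal one. For $j\le J$, put $\Delta_j=\sum_{c\ne c_j}(w_j'(c)-w_j(c))_+$. By (4) and $W_j\ge K$,
$$\frac{w_j'(c_j)}{W_j'}\ge\frac{w_j(c_j)}{w_j(c_j)+\sum_{c\ne c_j}w_j'(c)}\ge\frac{w_j(c_j)}{W_j+\Delta_j}\ge e^{-\Delta_j/K}\,\frac{w_j(c_j)}{W_j}.$$
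A pair $(j,c)$ with $c\ne c_j$ contributes at most $2$ to $\sum_j\Delta_j$, and contributes only if $n_j'(c)>T'\ge K$. The users counted by $n_j'(c)$ are deleted at step $j$, so different pairs involve disjoint sets of users. At most $b/K$ pairs therefore contribute. Hence $\sum_j\Delta_j\le2b/K$, which proves (3).

The shift in (3) maps the support of the noise into itself, and lowers its density by a factor of at most $e^{\varepsilon_1+\varepsilon_2}$. Integrating gives
$$\mathbb P_D[o,\ X\le\theta-K-1]\le e^{\varepsilon_1+\varepsilon_2+2b/K^2}\,\mathbb P_{D'}[o].$$
We sum over the outcomes in any given set and add $\mathbb P[X>\theta-K-1]=e^{-\varepsilon_1(\theta-K-1)}$. ∎

**Proof of Theorem 2.** Let $B=\varepsilon b$. Condition (2) forces $B>64$, so $\eta<1/3$.

*Privacy.* Given the grids, each user's string depends only on that user's data. We have $2b/K^2=\eta\varepsilon$, $\varepsilon_1+\varepsilon_2=(1-\eta)\varepsilon$ and $e^{-\varepsilon_1(\theta-K-1)}=\delta$. Lemma 1 and post-processing give $(\varepsilon,\delta)$-DP.

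*Agreement.* Fix $j$ and a coordinate. Let $R$ be the largest deviation of a user's average from the mean in this coordinate. By Proposition 2, $\mathbb ER\le\sqrt{2\ln(2b)/(m_{j-1}+1)}$. A grid boundary falls within distance $R$ of the mean with probability at most $2\mathbb ER/\rho_j\le\beta/(2dL)$. So with probability at least $1-\beta/2$, at every step all users report the cube containing $\boldsymbol\mu$.

*No halting.* Since $B>64$ and $\varepsilon\le1$,
$$(1-\eta)\varepsilon\,(b-2K-1)\ge(1-3\eta)B-1\ge B-4B^{2/3}\ge(\sqrt\lambda+\sqrt\Lambda)^2 .$$
The right side equals $(1-\eta)\varepsilon\,(\Lambda/\varepsilon_1+\lambda/\varepsilon_2)$. Thus $b-\theta-K\ge\lambda/\varepsilon_2$. Given agreement, Lemma 1 bounds the halting probability by $Le^{-\lambda}=\beta/2$.

*Error.* Suppose the users agree and the mechanism does not halt. For $m_{j-1}<m\le m_j$ we have $g(m)\le g(m_j)<2(m_{j-1}+1)$. The error in round $m$ is therefore at most $\sqrt d\,\rho_j/2\le\Gamma_0/\sqrt{g(m)}$. ∎

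### C.2 Retiring Users

Fix an online $(\varepsilon,\delta)$-DP mechanism with $d=1$. Draw $\mu$ from a prior and draw $\mathrm{Bernoulli}(\mu)$ data. Fix rounds $0=t_0<t_1<\dots<t_N$ and $N$ *checks*, where check $i$ is an event determined by $\mu$ and the outputs up to round $t_i$. Let $H$ be the index of the first failed check, with $H=\infty$ if none fails.

For $\tau\in\{0,\dots,N\}^b$, let $\mathbb P_\tau$ denote probability when the samples of each user $u$ after round $t_{\tau_u}$ are replaced by zero. Proposition 1, applied conditionally on $\mu$ and the data, and the online property give:

- **(P1)** If $\tau,\tau'$ differ in at most $x$ entries, then $\mathbb P_\tau[H\in Q]\le e^{\varepsilon x}\,\mathbb P_{\tau'}[H\in Q]+\delta_x$ for every set $Q$.
- **(P2)** $\mathbb P_\tau[H>a]$ depends on $\tau$ only through $(\min\{\tau_u,a\})_u$, for $0\le a\le N$.

In this subsection we also assume, for some numbers $\gamma$ and $p$:

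- **(P3)** If $\tau_u\le a<N$ for all $u$, then $\mathbb P_\tau[H>a+1]\le\gamma$.
- **(P4)** $\mathbb P_{(N,\dots,N)}[H>N]\ge p$.

A *state* consists of an integer window $(a,a+\ell]\subseteq(0,N]$ of length $\ell\ge1$ and a vector $\tau$ whose entries are at most $a$ or equal to $N$. Users with $\tau_u=N$ are *active*. To *retire* a user at $a'$ means to set $\tau_u=a'$. The *survival* of the state is $\mathbb P_\tau[H>a+\ell]$.

We use two observations repeatedly. Shrinking the window gives a state whose survival is no smaller. By (P3), a state without active users has survival at most $\gamma$.

The first lemma is a quantitative form of the nested-window argument of Cohen et al. (2024).

**Lemma 2.** *Let $x,q_0,q$ be positive integers with $q>E:=e^{\varepsilon x}$, and let $M=\lceil b/x\rceil$. If $N\ge q_0q^M$, then*
$$p\le\gamma+\frac{q(E-1)}{(q-E)\,q_0}+M\delta_x\,\frac{q-1}{q-E}.$$

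*Proof.* For a state, let $S$ be its survival and let $h=\mathbb P_\tau[a<H\le a+\ell]$. Put $c=q(E-1)/(q-E)$, so that
$$c=E-1+\frac{cE}{q},\qquad1+\frac cq=\frac{q-1}{q-E}.$$
Start with all users active. Among $q_0$ disjoint windows of length $q^M$, one has $h\le1/q_0$. By (P4), this state has $S-ch\ge p-c/q_0$.

Now retire $x$ active users at $a$, or all of them if fewer remain. By (P1) and (P2), the new values satisfy $h^+\le Eh+\delta_x$ and $S^+=S+h-h^+$. Split the window into $q$ equal parts and keep the one in which $H$ is least likely to fall. The resulting state has $h'\le h^+/q$ and $S'\ge S^+$. Hence
$$S'-ch'\ge S+h-\Big(1+\frac cq\Big)(Eh+\delta_x)=S-ch-\frac{q-1}{q-E}\,\delta_x .$$
After $M$ such steps no user is active, so $S-ch\le\gamma$. ∎

The next lemma is the dichotomy described in Section 3.2.

**Lemma 3.** *Let $q$ be a positive integer. Consider a state with survival at least $S$ whose length $\ell$ is a multiple of $2q$. Choose $x\ge0$ of its active users, and suppose that $e^{\varepsilon x}\le qG/4$ and $\delta_x\le S/4$. Then retiring exactly these users can produce a state with*

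1. *length $\ell/2$ and survival at least $S/G$, or*
2. *length $\ell/(2q)$ and survival at least $S/2$.*

*Proof.* Let the state have vector $\tau$ and window $(a,a+\ell]$. Let $\tau'$ retire the chosen users at $a$. If $\mathbb P_{\tau'}[H>a+\ell/2]\ge S/G$, then $\tau'$ with the first half of the window gives the first alternative.

Otherwise, split the second half into $q$ equal parts. One part $Q=(a',a'+\ell/(2q)]$ has $\mathbb P_{\tau'}[H\in Q]\le S/(qG)$. Let $\tau''$ retire the chosen users at $a'$ instead. Comparing $\tau''$ with $\tau'$ by (P1),
$$\mathbb P_{\tau''}[H\in Q]\le\frac{e^{\varepsilon x}S}{qG}+\delta_x\le\frac S2 .$$
Comparing $\tau''$ with $\tau$ by (P2), we get $\mathbb P_{\tau''}[H>a']=\mathbb P_\tau[H>a']\ge S$. So $\tau''$ with the window $Q$ gives the second alternative. ∎

We cannot choose which alternative occurs. We therefore adapt $q$ and $G$ to the remaining length and survival, so that both alternatives make the same progress.

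**Lemma 4.** *Suppose $\delta>0$ and $\gamma\le\delta$. Let $I,J\ge0$ be integers with $M=I+J\ge1$. If*
$$N\ge4^Me^{\varepsilon I^2}\qquad\text{and}\qquad p\ge2M\,4^Me^{\varepsilon(J^2+2M)}\,\delta,$$
*then $b>M(M-1)$.*

*Proof.* Put $R=2Me^{2\varepsilon M}\delta$, $q_0=1$ and $G_0=4$. For $i,j\ge1$, put $q_i=\lceil e^{(2i-1)\varepsilon}\rceil$ and $G_j=4e^{(2j-1)\varepsilon}$. For $i,j\ge0$, define
$$\ell(i,j)=2^{i+j}q_1\cdots q_i\le4^{i+j}e^{\varepsilon i^2},\qquad S(i,j)=4^{i+j}e^{\varepsilon j^2}R .$$
A state has *type* $(i,j)$ if its length is $\ell(i,j)$ and its survival is at least $S(i,j)$. By the hypotheses and (P4), there is a state of type $(I,J)$ with all users active.

Take a state of type $(i,j)$ with $1\le i+j\le M$. Let $x$ be the smaller of $2(i+j-1)$ and the number of active users. Then $\ell(i,j)$ is a multiple of $2q_i$, and
$$e^{\varepsilon x}\le e^{(2i-1)\varepsilon}e^{(2j-1)\varepsilon}\le\frac{q_iG_j}{4},\qquad\delta_x\le R\le\frac{S(i,j)}4 .$$
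These inequalities also hold when $i=0$ or $j=0$. We apply Lemma 3 with $q=q_i$ and $G=G_j$.

- The first alternative gives type $(i,j-1)$ if $j\ge1$. If $j=0$, it gives type $(i-1,0)$ after shrinking the window.
- The second alternative gives type $(i-1,j)$ if $i\ge1$. If $i=0$, it gives type $(0,j-1)$.

In each case $i+j$ drops by one. After $M$ steps we reach type $(0,0)$, with survival at least $R>\gamma$. This state must have an active user. Every step therefore retired the full $2(i+j-1)$ users, and
$$b>\sum_{s=1}^M2(s-1)=M(M-1).\qquad∎$$

### C.3 Finite Horizons

**Proof of Theorem 3.** By setting the other coordinates to zero, we may assume $d=1$. Let $p=1-\beta$. Suppose that, for some $\kappa\in(0,1)$ and along a subsequence, there are accurate private mechanisms with $\varepsilon b\le(1-\kappa)V$. Then $b\delta\to0$. Passing to a further subsequence, there is $\alpha\in[0,1]$ with
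$$\ln L=(\alpha^2+o(1))V,\qquad\ln(1/\delta)=((1-\alpha)^2+o(1))V .$$

*Case $\alpha=0$.* Let $r=\Gamma/\sqrt{g(k)}$. There is $\mu\in\mathbb R$ such that, on the all-zero input, $\mathbb P[|\widehat\mu_k-\mu|\le r]\le2\delta$. We use the point mass at $\mu$ as the data distribution. If $r\le\delta$, averaging shows that such a $\mu$ exists in $[0,1]$, and we use $\mathrm{Bernoulli}(\mu)$ instead. Proposition 1 gives $p\le(b+2)e^{\varepsilon b}\delta\to0$, a contradiction.

*The checks for $\alpha>0$.* Let $\mu$ be uniform on $[0,1]$, and set
$$s=\lceil\log_2(100\,\Gamma^2b/\delta^2)\rceil,\qquad N=\lfloor L/s\rfloor,\qquad t_i=m_{is}.$$
By (1), $\ln s=o(V)$, so $\ln N=(\alpha^2+o(1))V$. Check $i$ is the event $|\widehat\mu_{t_i}-\mu|\le\Gamma/\sqrt{g(t_i)}$. Accuracy gives (P4).

Since $m_{j+1}\ge g(m_{j+1})\ge2m_j$ and $m_1\ge1$, we have $g(t_{a+1})\ge2^{s-1}\max\{t_a,1\}$. If all $\tau_u\le a$, the input is a function of the first $bt_a$ samples. By Proposition 3, check $a+1$ then passes with probability at most
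$$5\Gamma\sqrt{\frac{bt_a+1}{g(t_{a+1})}}\le10\,\Gamma\sqrt{b/2^{s}}\le\delta .$$
Thus (P3) holds with $\gamma=\delta$.

*Case $0<\alpha<1$.* Take
$$I=\Big\lfloor(1-\tfrac\kappa4)\,\alpha\sqrt{V/\varepsilon}\Big\rfloor,\qquad J=\Big\lfloor(1-\tfrac\kappa4)(1-\alpha)\sqrt{V/\varepsilon}\Big\rfloor .$$
Since $I+J=O(\sqrt V)$, both hypotheses of Lemma 4 eventually hold. The lemma gives $\varepsilon b\ge((1-\kappa/4)^2-o(1))V$, which contradicts $\varepsilon b\le(1-\kappa)V$.

*Case $\alpha=1$.* Fix a positive integer $x$ with $(1-\kappa)(1+\frac{\ln3}{\varepsilon x})<1$. Let $E=e^{\varepsilon x}$, $q=\lceil2E\rceil\le3E$ and $q_0=\lceil4E/p\rceil$. Eventually
$$\ln\big(q_0q^{\lceil b/x\rceil}\big)\le\varepsilon b\Big(1+\frac{\ln3}{\varepsilon x}\Big)+O(1)\le\ln N .$$
Since $q/(q-E)\le2$, Lemma 2 gives $p\le\delta+p/2+2b\delta_x=p/2+o(1)$, a contradiction. ∎

**Proof of Theorem 1.** The lower bound is Theorem 3. For the upper bound, fix $\kappa\in(0,1)$ and let $b=\lceil(1+\kappa)V/\varepsilon\rceil$. The right side of (2) is $V+O(\sqrt V)$, so (2) eventually holds. Eventually also $2b\le4V/\varepsilon$, so $\Gamma_0\le\Gamma$. Theorem 2 gives $b^*\le b$. ∎

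### C.4 Unbounded Streams

**Proof of Theorem 4.** The first inequality is Fatou's lemma. Let $f(\mu)$ denote the middle expression, and suppose that $f>b\delta$ on a set of positive measure. Then $A=\{f>b\delta+3\eta\}$ has positive measure for some $\eta>0$. Draw $\mu$ uniformly from $A$. By Fatou's lemma again,
$$\liminf_{m\to\infty}\mathbb P[|\widehat\mu_m-\mu|\le r]\ge b\delta+3\eta\qquad\text{for every }r>0 .$$
Set $\gamma=\eta/2$ and $s_0=0$. For $j=1,2,\dots$, put
$$r_j=\frac{2^{-j}\gamma|A|}{5\sqrt{bs_{j-1}+1}},$$
and choose $s_j>s_{j-1}$ such that $F_j=\{|\widehat\mu_{s_j}-\mu|\le r_j\}$ has probability at least $b\delta+2\eta$. The event $F$ that infinitely many $F_j$ occur then also has probability at least $b\delta+2\eta$.

Given $N$, choose $0=j_0<j_1<\dots<j_N$ successively so that
$$\mathbb P\Big[F\setminus\bigcup_{j_{i-1}<j\le j_i}F_j\Big]\le\frac\eta N .$$
Let $t_i=s_{j_i}$, and let check $i$ be the union in this display. Then (P4) holds with $p=b\delta+\eta$.

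If all $\tau_u\le a$ and $j>j_a$, the input depends on at most $bs_{j-1}$ samples. Proposition 3 then gives $\mathbb P_\tau[F_j]\le2^{-j}\gamma$. Summing over $j$ proves (P3).

Apply Lemma 2 with $x=1$, $q_0=q$ and $N=q^{b+1}$, and let $q\to\infty$. This gives $b\delta+\eta\le\gamma+b\delta$, a contradiction.

For the converse, with probability $\min\{1,b\delta\}$ select a uniformly random user and release that user's running mean. Otherwise release zero throughout. Each user is selected with probability at most $\delta$, so the mechanism is $(0,\delta)$-DP. When a user is selected, the output converges to $\mu$ almost surely by the strong law of large numbers. ∎
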